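# Graph Size Estimation Without Collisions When Neighbour Degrees Are Visible

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden graph is usually estimated by counting collisions. Degree-proportional sampling reduces the cost from $\sqrt N$ to $\sqrt{N/\Gamma}$ samples, where $\Gamma$ is the normalized second moment of the degrees. On sparse graphs, no estimator that uses only such samples does better. We show that the cost can fall exponentially if we may also request the neighbour list of a known node, together with the degrees of the neighbours, as one query. All our estimators are correct on every graph, with no assumption on mixing time or degree distribution.

We first give a self-tuning random walk. On every graph, its cost for estimating the number of edges is within a polylogarithmic factor of the shortest commute time attainable by a degree-weighted walk with restarts. We then bound the cost on configuration-model multigraphs, for arbitrary degree sequences. For power laws and fixed accuracy, the optimal number of queries is $\Theta(\log\log N)$ for exponents between 2 and 3, $(\log N)^{\Theta(1)}$ for exponent 3, and $\Theta(\sqrt N)$ for exponents above 3. Polylogarithmically many queries also suffice on Barabási–Albert networks.

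## 1. Introduction

Online networks are reached through interfaces that ration queries, so their size $N$ must be inferred from a small sample. Lu and Wang [19] compared uniform random node (RN) sampling with random edge (RE) sampling, which selects nodes in proportion to their degrees. They found that RE reduces the sample size of the collision estimator by a factor of up to $\sqrt\Gamma$, where $\Gamma=\langle d^2\rangle/\langle d\rangle^2$. They also observed that simple random walks fail on graphs of low conductance, and they asked how to use everything that a remote query returns.

**State of the art.** The estimator of Katzir, Liberty and Somekh [17] takes $O(\sqrt{N/\Gamma}+\langle d\rangle)$ RE samples at fixed accuracy. Kanade, Mallmann-Trenn and Verdugo [16] proved this optimal, also against crawlers that read unordered neighbour lists one entry at a time. They left open what richer interfaces allow. For power laws with exponent above 2, the bound is polynomial in $N$, as are all other guarantees known to us. On a Barabási–Albert network the gain from $\Gamma$ is only about $\sqrt{\log N}$.

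**Our contribution.** We allow RE samples and neighbour lists annotated with degrees. An estimator must be correct on every graph, and only its cost may depend on the structure. We answer three questions.

- *How should the degrees be used?* We give a walk that learns its own edge weights. On every graph it competes with the best choice of degree-dependent weights and restart rate, as measured by commute time (Theorem 1). Conductance does not enter the bound.

- *Which degree sequences are easy?* The cost depends on how the second moment is spread over the scales of degree. We define a gap parameter $\Lambda$ and prove lower and upper bounds in the configuration model (Theorem 2). The bounds are polynomially related, up to logarithms, when the largest node carries at least an inverse polylogarithmic share of $\sum d_v^2$.

- *How large is the gain on scale-free networks?* It is exponential or better in the range of exponents where $\Gamma$ diverges, and it is absent above that range (Theorems 3 and 4). The table shows the orders of growth at fixed accuracy.

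| Random graph | RN collisions | RE collisions | RE and annotated lists |
|---|---|---|---|
| Configuration model, exponent $1+1/\alpha\in(2,3)$ | $\sqrt N$ | $N^{1-\alpha}$ | $\Theta(\log\log N)$ |
| Configuration model, exponent $3$ | $\sqrt N$ | $\sqrt{N/\log N}$ | $(\log N)^{\Theta(1)}$ |
| Configuration model, exponent $>3$ | $\sqrt N$ | $\sqrt N$ | $\Theta(\sqrt N)$ |
| Barabási–Albert | $\sqrt N$ | $\sqrt{N/\log N}$ | $(\log N)^{O(1)}$ |

## 2. The Background

A graph $G$ is finite and undirected and has no isolated nodes. Loops and parallel edges are allowed. Node $v$ has $d_v$ *stubs* (half-edges), and an edge is a pair of stubs. Logarithms are to base 2, and $c,C$ denote positive constants that may change from line to line.

**Table 1: Summary of notations**

| Notation | Meaning |
|---|---|
| $N$, $\tau$, $\langle d\rangle$ | number of nodes, volume $\sum_v d_v$, mean degree $\tau/N$ |
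| $p_v$, $p(S)$ | $d_v/\tau$, and its sum over a set $S$ |
| $D$ | degree of a node drawn from $p$ |
| $M$ | collision scale $(\sum_v p_v^2)^{-1/2}=\sqrt{N/\Gamma}$, which is at most $\sqrt\tau$ |
| $H$ | $(\sum_v d_v^2)^{1/2}/d_{\max}$, so that $MH=\tau/d_{\max}$ |

There are two queries, each of unit cost.

- An *RE sample* returns the owner of a uniformly random stub, with its degree.
- A *list query* at a node already seen returns its edges, each with the name and degree of the other end. This is the degree-revealing model of [4].

Names of nodes and edges carry no information beyond identity. Fix $0<\varepsilon\le1/4$. An estimator is *valid* if, on every graph, it stops almost surely and returns a value in $(1\pm\varepsilon)N$ with probability at least $0.9$.

The *configuration model* $\mathrm{CM}(d)$ pairs the stubs of a degree sequence $d$ uniformly at random.

### 2.1. Sampling Methods and Their Estimators

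We repeatedly use *inverse sampling*. Suppose that independent trials succeed with probability $\theta>0$. By Chernoff's bound, the number $T$ of trials needed for $r$ successes satisfies

$$\Pr\big(|T\theta/r-1|>\varepsilon/10\big)\le 2e^{-c\varepsilon^2r}.\tag{1}$$

A coin that succeeds with probability $1/D$ has $\theta=N/\tau$. So $N/\tau$ can be estimated with $O(\langle d\rangle/\varepsilon^2)$ expected samples, and it remains to estimate $\tau$. We choose constants so that each estimate below fails with probability at most $0.03$.

#### 2.1.1. RE Sampling

The baseline estimator samples until a node repeats. It then estimates $p(S)$ by (1), where $S$ is the set seen, and returns $\sum_{v\in S}d_v$ divided by this estimate. It is correct on every graph.

By the birthday bound, a repeat occurs within $C\sqrt N$ samples with probability $0.99$. Among these samples, the probability of a repeat while $p(S)<c/\sqrt N$ is at most $Cc$. Hence $O(\sqrt N/\varepsilon^2)$ samples suffice with probability $0.9$.

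#### 2.1.2. The Self-Tuning Walk

Add a node $o$, joined to each $v$ by one *restart edge* for each stub of $v$. The *class* of $v$ is $\lfloor\log d_v\rfloor$. The *type* $\chi(e)$ of an edge of $G$ is the unordered pair of the classes of its ends. Restart edges form one further type. Let $m_\chi$ be the number of edges of type $\chi$.

Give restart edges weight 1, and give the other types weights $w_\chi>0$. Let $W(v)$ be the total weight at $v$, with loops counted twice, so that $W(o)=\tau$. The walk follows edges in proportion to their weights. A step from $o$ is an RE sample, and any other step takes one list query.

A *trip* runs from $o$ to the next return to $o$. A *commute* of a node $h$ is a passage from $h$ to $o$ and back to $h$.

For stages $i=1,2,\dots$, put $r=\lceil C_0i/\varepsilon^2\rceil$, where $C_0$ is a large constant. For each $b\in\{2,4,8,\dots\}$ with $b^3\le2^i$, put $L=\lfloor2^i/b^3\rfloor$, reset the weights of all types of $G$ to $2^b$, and perform $b^3$ rounds of the following.

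1. Walk $L$ steps from $o$.
2. Suppose some node $h$ completes $r$ commutes after its first visit. Let $n_o$ and $n_h$ count the departures from $o$ and from $h$ during these commutes. Return
$$\widehat\tau=W(h)\,n_o/n_h.\tag{2}$$
3. Otherwise choose one of the $L$ steps uniformly. If it used an edge of $G$, halve the weight of that edge's type.

The cost will be governed by the *degree resistance*

$$\rho(G)=\min_h\ \min_f\ \sum_e m_{\chi(e)}f(e)^2,\tag{3}$$

where $h$ ranges over the nodes of $G$ and $f$ over unit flows from $o$ to $h$. Using only the restart edges of a largest node gives $\rho\le\tau/d_{\max}$.

### 2.2. Illustrating Examples

Take a rooted tree of depth $J$ in which all nodes at a given depth have the same number of children. Suppose that internal nodes have at least two children and that different depths lie in different classes. Send equal flow from $o$ through the leaves to the root. Each level of edges contributes 1 to (3), and the restart edges contribute at most 4. So $\rho\le J+4$, however small the conductance is.

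Next, attach to any graph some of the "bolas" traps described in [19], namely dense pieces at the ends of long paths. Suppose that the old nodes keep their classes and that each nonzero $m_\chi$ at most doubles. The old flows remain available, so $\rho$ at most doubles.

### 2.3. Related Work

Neighbour lists have been used to produce more collisions [15, 18]. Intersections of walks are analysed in [5], and worst-case bounds with random edges and structural queries are given in [7, 8].

The closest estimators are those of Cooper, Radzik and Siantos [12], who use return times of weighted walks to high-degree nodes. Restarts are modelled by added edges in [2]. Ratios between layers around a high-degree core are estimated in [4].

Climbing by degree was proposed for search in [1]. Borgs et al. [11] proved that it finds the first node of a preferential attachment graph in $O(\log^4N)$ steps. Layers of doubly exponentially growing degrees are the usual explanation of $\log\log N$ distances [21]. These results find hubs or paths, and do not certify the size of the graph.

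Giving every type the same total weight is the multicanonical idea [9, 22]. Starting from weights that are too large and lowering them is borrowed from optimistic exploration in reinforcement learning. Section 4.1 uses Bennett's acceptance ratio [6] on paths, as in [13]. Our lower bounds adapt the doubling argument of [16].

## 3. Costs of the Estimators

### 3.1. Cost on an Arbitrary Graph

We use the following facts about weighted walks [20, Chapter 2].

- The effective resistance $R(o,h)$ is the minimum of $\sum_e f(e)^2/w_e$ over unit flows from $o$ to $h$.
- A trip visits $h$ with probability $1/(W(o)R(o,h))$.
- A trip crosses an edge $e$ on average $2w_e/W(o)$ times.
- The expected duration of a commute is $2R(o,h)\sum_e w_e$.

**Lemma 1.** *(a) If restart edges have weight 1 and $w_\chi\ge\tau/m_\chi$ for all types, then a trip visits the minimizing node $h^*$ of (3) with probability at least $1/\rho$.*

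*(b) For any positive type weights, including any restart weight, every node has expected commute time at least $2\rho$.*

*Proof.* In (a), $R(o,h^*)\le\rho/\tau$. In (b), the total weight $W_{\rm tot}$ is at least $m_\chi w_\chi$ for every type. Hence $R(o,h)\ge\rho/W_{\rm tot}$. □

By (b), the next theorem says that the self-tuning walk loses only a polylogarithmic factor against the best weights chosen with full knowledge of $G$.

**Theorem 1.** *The self-tuning walk gives a valid estimator. On every graph, it estimates $\tau$ with*

$$O\big(\varepsilon^{-2}\rho(G)\log^{10}(\tau/\varepsilon)\big)$$

*expected queries, and $N$ with $O(\varepsilon^{-2}\langle d\rangle)$ more.*

*Proof.* **Accuracy.** Fix a round and a node $h$, and imagine the walk continued forever. Let $\theta$ be the probability that the walk from $o$ reaches $h$ before returning to $o$. Define $\theta'$ in the same way with the roles exchanged. Reversing paths gives $\tau\theta=W(h)\theta'$.

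The counts $n_o$ and $n_h$ are the numbers of trials needed for $r$ successes, with success probabilities $\theta$ and $\theta'$ respectively. Condition on the walk up to its first visit to $h$. By (1), the value (2) is inaccurate with conditional probability at most $4e^{-c\varepsilon^2r}$.

A round visits at most $L$ nodes, and stage $i$ has at most $i2^i$ steps. So the total probability of an inaccurate return is at most

$$\sum_i 4i2^ie^{-cC_0i}\le0.03.$$

**Cost.** Let $b$ be the least power of two with $b\ge\log(2\tau)$, and consider the rounds for this $b$ in stage $i$. There are at most $b^2$ types in $G$. Call such a type *tight* if $w_\chi<2\tau/m_\chi$. Call a round *bad* if it neither returns an estimate nor halves a type that is not tight.

Until the first bad round, every type of $G$ satisfies $w_\chi\ge\tau/m_\chi\ge2$. So each is halved at most $b-1$ times, and there are fewer than $b^3$ halvings. Therefore, if no round is bad, an estimate is returned.

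Consider a round with no bad round before it. Let $T$ be the time at which the $(r+1)$-th trip that visits $h^*$ ends. By Lemma 1(a), the expected number of trips up to $T$ is at most $(r+1)\rho$. On average a trip has at most $4b^2+2$ steps along tight or restart edges. By Wald's identity, the expected number of such steps up to $T$ is at most $(4b^2+2)(r+1)\rho$.

If the round returns nothing, then $T>L$. It is then bad only if the chosen step is one of those just counted. So the round is bad with probability at most $(4b^2+2)(r+1)\rho/L$.

Summing over the rounds, stage $i$ fails to return with probability at most $Cb^8\rho i/(\varepsilon^22^i)$. This is at most $1/4$ for all $i\ge i_0$, where $2^{i_0}=O(\varepsilon^{-2}\rho b^8i_0)$. Since $\rho\le\tau$, we have $i_0=O(\log(\tau/\varepsilon))$. The stages use fresh randomness, so the expected cost is $O(i_02^{i_0})$. □

The walk does not need to read long lists in full. If lists are sorted by degree and can be read by position, binary search locates all class boundaries with $O(\log^2\tau)$ reads. Theorem 1 then holds with this extra factor even when every entry is charged.

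### 3.2. Cost for a Given Degree Sequence

The quantity $\mathbb E D=\Gamma\langle d\rangle$ aggregates all scales of degree. We need the contribution of a single window of scales:

$$\nu(k,\lambda)=\mathbb E\big[\min(D,\lambda k)\,\mathbf 1\{D\ge k\}\big].$$

Let $\Lambda_a$ be the least $\lambda\in\{2,4,8,\dots\}$ such that $\nu(k,\lambda)\ge a$ for all real $k\in[1,M/\lambda]$. It exists because the condition is empty for $\lambda>M$. We write $\Lambda=\Lambda_{1/2}$. Informally, $\Lambda$ is the widest range of degrees below the collision scale in which exploration is subcritical.

For the lower bounds, define the *tree run* of an estimator. In it, every RE sample and every newly exposed edge is answered by an independent uniform stub, called a *draw*. The owner of each draw is presented as a new node.

**Lemma 2.** *Suppose that, with probability at least $0.95$, the first $q$ queries of the tree run of a valid estimator make at most $M/10$ draws. Then on $\mathrm{CM}(d)$ the estimator stops within $q$ queries with probability less than $1/3$.*

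*Proof.* Expose the pairing only as needed. To find the partner of a stub, draw uniform stubs until an eligible one appears. A stub of an unseen node is always eligible. So the real run agrees with the tree run until two draws have the same owner. Among $M/10$ draws this happens with probability at most $1/200$.

Let $d'$ contain each degree of $d$ twice. It has the same tree run and a larger $M$. Hence the first $q$ queries on $\mathrm{CM}(d)$ and $\mathrm{CM}(d')$ can be coupled to agree with probability at least $0.94$.

The intervals $(1\pm\varepsilon)N$ and $(1\pm\varepsilon)2N$ are disjoint. So the probability of stopping within $q$ queries is at most $0.1+0.1+0.06$. □

**Lemma 3.** *For every degree sequence, with probability at least $0.9$,*

$$\rho(\mathrm{CM}(d))=O(\Lambda_9^2H^2\log^3\tau).$$

*Proof.* See Appendix.

**Theorem 2.** *Let $d$ be any degree sequence, and let $G\sim\mathrm{CM}(d)$.*

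*(a) Every valid estimator makes more than $\max(\Lambda,\langle d\rangle)/1000$ queries with probability at least $2/3$.*

*(b) With probability at least $0.8$, the self-tuning walk estimator stops within*

$$O\big(\varepsilon^{-2}(\Lambda_9^2H^2\log^{13}(\tau/\varepsilon)+\langle d\rangle)\big)$$

*queries. Moreover, $\Lambda_9\le\Lambda^{54}$.*

*In particular, suppose that $\varepsilon$ is fixed and that $H$ and $\log\tau$ are polylogarithmic in $N$. Then polylogarithmic cost is attainable if and only if $\Lambda$ and $\langle d\rangle$ are polylogarithmic.*

*Proof.* (a) For the term $\langle d\rangle$, add $N$ disjoint edges on $2N$ new nodes. A sample lands on the new nodes with probability at most $2/\langle d\rangle$. The argument then ends as in Lemma 2.

For the term $\Lambda$, put $q=\lfloor\Lambda/1000\rfloor$. If $q=0$, Lemma 2 applies at once. Otherwise put $\lambda=\Lambda/2$, and choose $k\in[1,M/\lambda]$ with $\nu(k,\lambda)<1/2$. Let $D_i$ be the degree of the $i$-th draw, and define

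$$X_i=\min(D_i,\lambda k)\mathbf 1\{D_i\ge k\},\qquad Y=\min\{n\ge1:\ qk+X_1+\dots+X_n<n+1\}.$$

For every $n\le Y$ we have $n\le qk+X_1+\dots+X_n$. Wald's identity, applied to truncations of $Y$, gives $\mathbb EY\le2qk$.

Samples, and lists of nodes of degree below $k$, account for at most $qk$ draws. Suppose that none of $D_1,\dots,D_Y$ exceeds $\lambda k$. Then the lists of the other nodes among the first $Y$ draws account for at most $X_1+\dots+X_Y$ draws. By the definition of $Y$, the first $q$ queries never make draw $Y+1$.

Since $\Pr(D>\lambda k)\le1/(2\lambda k)$, some $D_i$ with $i\le Y$ exceeds $\lambda k$ with probability at most $q/\lambda$. Also,

$$\Pr(Y>M/10)\le\Pr(Y>\lambda k/10)\le20q/\lambda.$$

The sum of these two probabilities is below $0.05$, so Lemma 2 applies.

(b) The cost follows from Lemma 3, Theorem 1 and Markov's inequality. For the last claim, let $k\le M/\Lambda^j$ and put $k_i=k\Lambda^i$. Summing a geometric series gives

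$$\sum_{i=0}^{j-1}\min(D,k_{i+1})\mathbf 1\{D\ge k_i\}\le3\min(D,k_j)\mathbf 1\{D\ge k\}.$$

Each term on the left has mean at least $1/2$. Hence $\nu(k,\Lambda^j)\ge j/6$, and we take $j=54$. □

## 4. Scale-Free Networks

### 4.1. Power-Law Degree Sequences

Fix $A>0$ and $0<\alpha<1$. Let $d_i=\lceil A(N/i)^\alpha\rceil$, adding 1 to $d_1$ if the sum is odd. The degree frequencies then follow a power law with exponent $1+1/\alpha$. In this subsection constants may depend on $A$ and $\alpha$, and $N$ is large.

Put $\kappa=1/\alpha-1$. Comparing sums with integrals gives $\tau=\Theta(N)$ and

$$cx^{-\kappa}\le\Pr(D\ge x)\le Cx^{-\kappa}\qquad(1\le x\le d_1).\tag{4}$$

The scale $M$ has order $N^{1-\alpha}$, $\sqrt{N/\log N}$ or $\sqrt N$, according as $\alpha$ is above, equal to or below $1/2$.

For $\alpha>1/2$, a specialized *ladder estimator* improves on Theorem 2. Here $\kappa<1$. Fix $\gamma>1$ with $\delta=1-\gamma\kappa>0$, and fix a large constant $x_*$.

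**Step 1.** Sample until a node of degree at least $x_*$ appears. Move to a neighbour of largest degree as long as this increases the degree, and let $h$ be the final node.

Define $x_{J+1}=d_h$ and $x_j=x_{j+1}^{1/\gamma}$, with $J$ chosen so that $x_*\le x_1<x_*^\gamma$. The layers are

$$V_j=\{v:x_j\le d_v<2x_j\}\quad(j\le J),\qquad V_{J+1}=\{h\}.$$

They are disjoint. For $v\in V_j$, let $\mathrm{up}(v)$ and $\mathrm{dn}(v)$ count its edges to $V_{j+1}$ and to $V_{j-1}$.

An *ascent* starts from an RE sample, which must lie in $V_1$, and follows uniformly chosen edges to successive layers up to $h$. A *descent* goes from $h$ down to $V_1$ in the same way. Either one fails if it cannot continue. For a complete path $\omega$ through nodes $v_1,\dots,v_{J+1}$, its two probabilities satisfy

$$\frac{\tau\Pr_{\rm ascent}(\omega)}{\Pr_{\rm descent}(\omega)}=Z(\omega):=d_{v_1}\prod_{j=1}^J\frac{\mathrm{dn}(v_{j+1})}{\mathrm{up}(v_j)}.\tag{5}$$

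The value $Z(\omega)$ can be read from the lists along the path.

**Step 2.** Make one descent, and let $z$ be its value of $Z$.

**Step 3.** Accept a complete ascent with probability $\min(1,z/Z)$, and a complete descent with probability $\min(1,Z/z)$. Let $\theta$ and $\theta'$ be the overall acceptance probabilities of an ascent and a descent. Summing (5) over paths gives

$$\tau\theta=z\theta'.$$

Estimate $\theta$ and $\theta'$ by (1), and solve for $\tau$.

If $J=0$ or Step 2 fails, the procedure gives no answer. We run it alternately with the baseline estimator and return the first answer. The identity in Step 3 holds on every graph, so the resulting estimator is valid.

**Lemma 4.** *For $1/2<\alpha<1$, the ladder estimator stops on $\mathrm{CM}(d)$ within $O(\varepsilon^{-2}\log\log N)$ queries with probability at least $2/3$.*

*Proof.* **Step 1 finds node 1.** By (4), the initial sampling takes $O(1)$ expected queries. Let $y_1<y_2<\cdots$ be the degrees along the climb, and expose the pairing as nodes are listed. Call move $t$ good if $y_{t+1}\ge\min(y_t^\gamma,d_1)$.

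Suppose that all earlier moves were good and that $y_t<d_1$. For large $x_*$, the earlier degrees sum to at most $y_t/2$. So listing the current node exposes at least $y_t/4$ new edges.

No node of degree above $y_t$ has been seen. Thus, until one succeeds, each exposure reaches degree at least $\min(y_t^\gamma,d_1)$ with probability at least $cy_t^{-\gamma\kappa}$, by (4). The move therefore fails to be good with probability at most $\exp(-cy_t^\delta)$.

Since $y_t\ge x_*^{\gamma^{t-1}}$, these probabilities sum to at most $0.01$ for large $x_*$. Node 1 is the unique largest node, so it is reached in $O(\log\log N)$ moves with probability $0.99$.

**The value $Z$ is nearly constant.** Consider the layers defined by $h=1$. They are deterministic, and $J=O(\log\log N)$. Put $P_j=\sum_{v\in V_j}d_v/(\tau-1)$. Counting the indices in each layer gives $P_j\ge cx_j^{-\kappa}$.

For $v\in V_j$, the means of $\mathrm{up}(v)$ and $\mathrm{dn}(v)$, where defined, are $d_vP_{j+1}$ and $d_vP_{j-1}$. Both are at least $cx_j^\delta$.

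If $X$ counts the edges between disjoint stub sets of sizes $a\le(\tau-1)/2$ and $a'$, then

$$\mathbb E X(X-1)=\frac{a(a-1)a'(a'-1)}{(\tau-1)(\tau-3)}\le(\mathbb EX)^2.$$

Hence $\operatorname{var}X\le\mathbb EX$. Call $v\in V_j$ *regular* if its counts are within a factor $1\pm x_j^{-\delta/4}$ of their means. By Chebyshev's inequality, $v$ is irregular with probability at most $Cx_j^{-\delta/2}$.

The sum $\sum_jx_j^{-\delta/4}$ tends to zero as $x_*$ grows, uniformly in $N$. We may therefore assume that the accumulated error factors below lie in $[1/2,2]$.

Fix the graph and an edge between $V_{j+1}$ and $V_j$. The probability that a descent takes this edge, having met only regular nodes before, is at most

$$\frac{2}{(\tau-1)P_jP_{j+1}}.$$

This follows by downward induction on $j$. The first step has probability $1/\mathrm{dn}(h)$. Passing through a regular $v\in V_j$ multiplies the bound by $\mathrm{up}(v)/\mathrm{dn}(v)$, which is $P_{j+1}/P_{j-1}$ up to the error factors.

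By Cauchy–Schwarz, for $v\in V_j$ with $j\le J$,

$$\mathbb E\big[\mathrm{up}(v)\mathbf 1\{v\text{ irregular}\}\big]\le Cd_vP_{j+1}x_j^{-\delta/4}.$$

Sum this over $V_j$ and combine it with the previous bound. Averaged over the graph, the first irregular node of a descent lies in $V_j$ with probability at most $Cx_j^{-\delta/4}$. The same bound holds for $h$ itself. For large $x_*$ the total is at most $10^{-4}$.

Thus, with probability $0.99$, the graph is such that a descent meets only regular nodes with probability at least $0.99$. Such a descent is complete, and (5) telescopes to within a factor 2 of

$$d_hP_1/P_{J+1}=\sum_{v\in V_1}d_v.$$

**Conclusion.** Suppose that the graph has this property and that the descent in Step 2 is regular. Then $\theta'\ge1/5$. Also $\theta=z\theta'/\tau\ge p(V_1)/10$, which is at least a positive constant. Step 3 therefore needs $O(\varepsilon^{-2})$ expected paths, each costing $O(\log\log N)$ queries. Markov's inequality completes the proof. □

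**Theorem 3.** *Fix $A$, $\alpha$ and $\varepsilon$. Let $Q$ be the least $q$ such that some valid estimator stops within $q$ queries on $\mathrm{CM}(d)$ with probability at least $2/3$. Then:*

1. *$Q=\Theta(\log\log N)$ if $1/2<\alpha<1$;*
2. *$c\log N/\log\log N\le Q\le C\log^{14}N$ if $\alpha=1/2$;*
3. *$Q=\Theta(\sqrt N)$ if $0<\alpha<1/2$.*

*Proof.* **Upper bounds.** Case 1 is Lemma 4, and case 3 is the baseline estimator. In case 2 we have $M\le d_1$, so for $\lambda k\le M$, (4) gives

$$\nu(k,\lambda)\ge\int_k^{\lambda k}\Pr(D\ge x)\,dx\ge c\ln\lambda.$$

Hence $\Lambda_9=O(1)$. Also $H^2=O(\log N)$, and Theorem 2(b) applies.

**Lower bounds.** In case 3, $\sum_{i\le\eta N}d_i^2\le C\eta^{1-2\alpha}N$ for every fixed $\eta>0$. So $\mathbb E[D\mathbf 1\{D\ge k\}]<1/2$ for some constant $k$. Then $\Lambda>M/k=\Omega(\sqrt N)$, and Theorem 2(a) applies.

For the other cases, let $n_t$ be the number of draws after $t$ queries of the tree run. Then $n_1=1$ and $n_{t+1}\le n_t+\max_{i\le n_t}D_i$. Let $B$ be a large constant. By (4) and a union bound, each of the following holds with probability at least $0.95$.

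- In case 1, $D_i\le(Bi)^{2/\kappa}$ for all $i$. Then $\log n_t\le C^t$.
- In case 2, $D_i\le Bi\log N$ for all $i\le N$. Then $n_t\le(2B\log N)^t$, as long as this bound is at most $N$.

So $n_q\le M/10$ for $q=\lfloor c\log\log N\rfloor$ in case 1, and for $q=\lfloor c\log N/\log\log N\rfloor$ in case 2. Apply Lemma 2. □

### 4.2. Preferential Attachment

We use the Bollobás–Riordan form [10] of the Barabási–Albert model [3]. Fix $m\ge1$ and put $n=mN$. Vertices $1,\dots,n$ arrive in order. Vertex $t$ sends one edge, either to an earlier vertex $v$ with probability $\deg(v)/(2t-1)$, or to itself with probability $1/(2t-1)$.

This gives a forest with a loop at each root. The graph $G$ is obtained by merging consecutive blocks of $m$ vertices.

**Theorem 4.** *For fixed $m\ge1$, with probability at least $0.9$ this graph has $\rho(G)=O(\log^6N)$. On this event, the self-tuning walk estimates $N$ with $O(\varepsilon^{-2}\log^{16}(N/\varepsilon))$ expected queries.*

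*Proof.* Let $g_v$ be the degree of $v$ in the forest. Let $t_v$ be the size of its subtree, and $Y_v\in\{2t_v-1,2t_v\}$ the total degree of that subtree.

The arrival of a vertex $t>v$ multiplies the means of both $g_v(g_v+1)$ and $Y_v$ by $(2t+1)/(2t-1)$. Hence $\mathbb Eg_v^2\le9n/v$ and $\mathbb Et_v\le3n/v$. The expected number of roots is $O(\log n)$. By Markov's inequality, with probability $0.97$ there are $O(\log n)$ roots and

$$\sum_vg_v^2=O(n\log n),\qquad\sum_vt_v=O(n\log n).\tag{6}$$

Condition on whether $v$ is a root and on the times at which its subtree grows. At each such time, the new vertex joins $v$ with probability $g_v/Y_v$, using the current values. When the subtree has $j\ge2$ vertices, this multiplies the mean of $1/(g_v-1)$ by $1-1/Y_v\le1-1/(2j)$. Therefore

$$\mathbb E[1/g_v\mid t_v]\le2/\sqrt{t_v}.$$

Put $B=1200(1+\ln n)$, and call $v$ *weak* if $g_v<\sqrt{t_v}/B$. Given $t_v$, this has probability at most $2/B$. So $\sum_{v\text{ weak}}t_v$ has mean at most $n/200$. With probability $0.99$, at least $n/2$ vertices have no weak vertex on their path to the root, including both ends. Some tree then contains a set $U$ of $\Omega(n/\log n)$ such vertices.

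Send flow $1/|U|$ from $o$ to each vertex of $U$, through the restart edge of its outgoing stub, and from there to the root. This induces a unit flow after merging. The restart edges contribute $\tau/|U|=O(\log n)$ to (3).

If the edge from $v$ to its parent is used, it carries at most $t_v/|U|$, and both ends have degree at least $\sqrt{t_v}/B$. Every edge of its type then has both ends of degree at least $\sqrt{t_v}/(2B)$ in $G$.

Each node of $G$ sends $m$ edges, and the squared degrees of $G$ sum to at most $m\sum_v g_v^2$. By (6), the type therefore has $O(n\log^3n/t_v)$ edges. The total contribution to (3) is

$$O\Big(\frac{n\log^3n}{|U|^2}\sum_vt_v\Big)=O(\log^6n).$$

The query bound follows from Theorem 1. □

## 5. Discussions and Conclusions

With RE samples alone, degree variation saves a factor of about $\sqrt\Gamma$. With annotated lists, it can be exploited again at every scale of degree, and the savings compound. For power laws in the configuration model, this removes the polynomial cost exactly when $\Gamma$ is unbounded. The estimators never extrapolate from a fitted model, so an unfavourable graph affects only their running time.

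The results have limits.

- They use RE samples and visible neighbour degrees. We make no claim for interfaces that return only names.
- The explicit bounds on $\rho$ concern random graphs with loops and parallel edges. We have not measured $\rho$ on real networks.
- The powers of the logarithm are not optimized, and the exact order at exponent 3 remains open.
- Theorem 2 leaves a gap when $H$ is large, for example when a cap on the degree creates many nodes of nearly maximal degree.

## 6. Appendix: Proof of Lemma 3

We construct a flow from weighted random paths and control it by the second moment method.

**Setup.** Put $\lambda=\Lambda_9$ and $b=\log\tau$. Let $h$ be a largest node, and let $B$ be a large absolute constant. Let $\ell$ be the largest integer with

$$\lambda2^\ell\le M/(BHb).$$

If $\ell<1$, then $\rho\le MH\le2B\lambda H^2b$ and we are done. Otherwise $\tau\ge M^2\ge(4Bb)^2$ and $\ell+1\le b$.

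For $1\le i\le\ell$, put $k_i=2^i$ and

$$g_i(v)=(\min(d_v,\lambda k_i)-1)\mathbf 1\{d_v\ge k_i\},\qquad\nu_i=\sum_{v\ne h}p_vg_i(v).$$

Since $\lambda k_ip_h\le1$, we have $\nu_i\ge(9-1)/2=4$. Define

$$a_0=2,\qquad a_i=\lambda k_i/\nu_i\quad(1\le i\le\ell),\qquad a_{\ell+1}=MH.$$

Then

$$\sum_{i=0}^\ell a_i\le\lambda2^\ell\le M/(BHb).\tag{7}$$

**Routes.** A random *route* $\omega$, with law $\mu$, has independent positions $0,\dots,\ell+1$.

- Position 0 is a uniform stub $t_0$ not at $h$. Its owner is $v_0$.
- Position $i\in[1,\ell]$ is a node $v_i\ne h$, chosen with probability $p_vg_i(v)/\nu_i$, together with a uniform ordered pair $(s_i,t_i)$ of its distinct stubs.
- Position $\ell+1$ is a uniform stub $s_{\ell+1}$ of $h$.

Any specified value of $s_i$, or of $t_i$, has probability at most $a_i/\tau$. Any specified pair $(s_i,t_i)$ has probability at most $1/(\tau\nu_i)$. Also $\mu(v_i=v)\le a_ip_v$.

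A route is *proper* if $v_0,\dots,v_\ell$ are distinct. By (7), it is improper with probability at most

$$\sum_{0\le i<j\le\ell}a_ia_j/M^2\le B^{-2}.$$

A route is *present* if $t_i$ is paired with $s_{i+1}$ for all $0\le i\le\ell$. Put

$$F(\omega)=\mu(\omega)\tau^{\ell+1}\mathbf 1\{\omega\text{ proper and present}\},\qquad Z=\sum_\omega F(\omega).$$

Any $j\le2\ell+2$ disjoint pairs of stubs all occur with probability $\prod_{r=0}^{j-1}(\tau-1-2r)^{-1}$. This lies between $\tau^{-j}$ and $1.001\tau^{-j}$. Hence $\mathbb EZ\ge1-B^{-2}$.

**Overlaps.** Let $\omega$ and $\omega'$ be proper. Let $I$ be the set of indices $i$ for which $\{t'_i,s'_{i+1}\}$ is one of the pairs of $\omega$. Conflicting pairs cannot occur together, so

$$\mathbb E[F(\omega)F(\omega')]\le1.001\,\mu(\omega)\mu(\omega')\tau^{|I|}.\tag{8}$$

Fix $\omega$, and split $I$ into maximal intervals, called *runs*. A run $\{x,\dots,y-1\}$ involves positions $x,\dots,y$ of $\omega'$. Different runs involve disjoint positions.

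The route $\omega$ uses at most two stubs at each node. So all the shared stubs in a run are determined by $t'_x$, for which there are at most $2(\ell+1)$ choices. For one such choice, the $\mu$-probability of the run multiplied by $\tau^{y-x}$ is at most $u(x,y)/\tau$, where

$$u(x,y)=a_xa_y\prod_{x<j<y}\nu_j^{-1}.$$

Summing (8) over all families of runs gives $\mathbb EZ^2\le1.001e^\eta$. Here, by (7) and $\nu_j\ge4$,

$$\eta=\frac{2(\ell+1)}\tau\sum_{x<y}u(x,y)\le\frac{2b}\tau\cdot\frac M{BHb}\cdot2MH\le\frac4B.$$

For large $B$, this yields $\mathbb E(Z-1)^2\le0.002$. So $Z\ge1/2$ with probability at least $0.99$.

**Loads.** Let $f_i(t,s)$ be the sum of $F(\omega)$ over the routes with $(t_i,s_{i+1})=(t,s)$. Put $S_i=\sum_{t,s}f_i(t,s)^2$.

In the expansion of $S_i$, the two routes have the same ordered pair at index $i$. The stubs of the run containing $i$ are therefore determined by $\omega$ and the endpoints of the run. The other runs contribute a factor at most $e^\eta$. Thus

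$$\mathbb ES_i\le\frac2\tau\sum_{x\le i<y}u(x,y)=\frac{2a_ia_{i+1}}\tau\Bigg(\sum_{x=0}^{i}\prod_{j=x+1}^i\frac{a_{j-1}}{\lambda k_j}\Bigg)\Bigg(\sum_{y=i+1}^{\ell+1}\prod_{j=i+1}^{y-1}\frac{a_{j+1}}{\lambda k_j}\Bigg).$$

The equality uses $a_j\nu_j=\lambda k_j$. Every factor in these products is at most $1/2$, except for $a_{\ell+1}/(\lambda k_\ell)$. That factor is at most $2BH^2b$, by the maximality of $\ell$. Consequently

$$\mathbb ES_i\le\frac{a_ia_{i+1}}\tau\sigma_i,\qquad\text{where}\quad\sum_{i<\ell}\sigma_i=O(H^2b),\quad\sigma_\ell=O(1).\tag{9}$$

**Sizes of the types.** Let $U_0$ be the set of all stubs. For $1\le i\le\ell$, let $U_i$ consist of the stubs of nodes of degree at least $k_i$. Let $U_{\ell+1}$ consist of the stubs of nodes in the class of $h$. Then

$$\frac{|U_i|}\tau\le\frac{3\lambda}{a_i}\quad(0\le i\le\ell),\qquad\frac{|U_{\ell+1}|}\tau\le\frac{2H^2}{a_{\ell+1}}.\tag{10}$$

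For $1\le i\le\ell$, the first bound follows from $|U_i|/\tau\le(\nu_i+1)/(k_i-1)$. The second follows from $|U_{\ell+1}|\le2\sum_vd_v^2/d_h$.

The expected number of edges joining $U_i$ to $U_{i+1}$ is at most $2|U_i||U_{i+1}|/\tau$. With probability $0.99$, simultaneously for all $i$, this number is at most

$$\bar n_i=200(\ell+1)|U_i||U_{i+1}|/\tau.$$

Each $U_i$ is a union of whole classes. So on this event, every edge used at index $i$ has $m_{\chi(e)}\le\bar n_i$.

**The flow.** For each route, send $F(\omega)$ units from $o$ through the restart edge of $t_0$, and then along the route to $h$. The resulting flow $f$ has value $Z$.

The restart edges contribute $\tau S_0$ to the sum in (3). The flow on an edge of $G$ is a signed sum of at most $2(\ell+1)$ loads. By Cauchy–Schwarz, on the event above,

$$\sum_em_{\chi(e)}f(e)^2\le\tau S_0+2(\ell+1)\sum_{i=0}^\ell\bar n_iS_i.$$

By (9) and (10), the right side has mean $O(\lambda^2H^2b^3)$. It is at most 100 times its mean with probability $0.99$. With probability at least $0.97$ all three events hold, and the unit flow $f/Z$ shows that $\rho=O(\lambda^2H^2b^3)$. □
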